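# Catastrophic Forgetting from Bounded Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continual learner receives $k$ tasks one after another and must end up accurate on all of them. Two obstacles are known: fitting the tasks jointly can be intractable, and a memory of size $\Omega(k)$ can be necessary regardless of running time. If neither obstacle is present, is there an efficient learner with small memory? We show that there need not be. We construct classes on $O(\lambda)$-bit examples for which joint training takes polynomial time and an inefficient learner with $O(\lambda)$ bits of memory never forgets an example. Yet every polynomial-time learner, even an improper one, needs $\Omega(k)$ bits. This holds unconditionally. Under complexity assumptions, it also holds for classes whose realizable samples can be recognized in polynomial time. We then ask whether a gap occurs for a standard class. For $\kappa$-sparse parities in dimension $d$, an inefficient learner needs only $O(\kappa d\log d)$ bits. Under the syndrome decoding assumption, efficient learners need $\Theta(d^2)$ bits once there are $d$ tasks.

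## 1 Introduction

A model that is trained on a new task often loses its accuracy on earlier ones, a phenomenon known as catastrophic forgetting [MC89]. Many remedies carry information from each task to the next, such as stored examples [LR17] or gradient directions [FAML20], and their memory grows with the number of tasks.

Theory offers two explanations for the difficulty. Knoblauch, Husain and Diethe [KHD20] show that optimal continual learning is NP-hard in general. Their hard problem is to find parameters that suit all tasks at once, so it remains hard when all the data are kept. Chen, Papadimitriou and Peng [CPP22] show that some classes of small VC dimension require memory linear in the number of tasks. Their bound is information-theoretic, so more running time does not help. How memory and computation trade off has been raised as a direction for the field [V+24], and these two results leave its basic case open.

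> *Suppose that joint training on all tasks is efficient, and that some continual learner succeeds with small memory. Does an efficient continual learner succeed with small memory?*

The first premise rules out the possibility that the class is simply hard to learn. What remains is the cost of deciding what to remember. We know of no earlier answer to this question.

**Does it matter for familiar classes?** Structure in the target, such as sparsity, can reduce the memory that an unrestricted learner needs. One would like efficient learners to enjoy the same saving.

> *Is there a standard class on which efficient continual learners need much more memory than unrestricted ones?*

### 1.1 Our results

The answer to the first question is no, and the answer to the second is yes under a standard assumption. Formal definitions appear in Section 3.1.

**Theorem 1 (Main results, informal).**

- **Part 1.** There is a class whose examples and hypotheses have $O(\lambda)$ bits such that:
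  - A polynomial-time algorithm fits any realizable sample with a member of the class.
  - An inefficient continual learner with $O(\lambda)$ bits of memory stays consistent with every example it has seen.
  - For every polynomial number $k$ of tasks, a polynomial-time learner needs $\Omega(k)$ bits to keep its expected error below $0.49$ on each task.

  This needs no assumption. If $\mathsf{UP}\not\subseteq\mathsf{coAM}$, the class can also be made *explicit*, meaning that its hypotheses and its realizable samples are recognizable in polynomial time. If one-way permutations exist, there is an explicit class, specified by a random public string, whose hard task sequences can be sampled in polynomial time.

- **Part 2.** For $\kappa$-sparse parities on $\mathbb F_2^d$:
  - An inefficient learner needs only $O(\kappa d\log d)$ bits, for any number of tasks.
  - Under the syndrome decoding assumption, an efficient learner needs $\Omega(d\cdot\min\{k,d\})$ bits. For $k\ge d$ this matches Gaussian elimination.

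Section 2 describes the ideas. Sections 4 and 5 contain the formal statements and proofs.

**Takeaway.** The hard tasks of Part 1 each consist of a single example. On such tasks, any class can be learned to error $1/4$ with $4k$ bits, by hashing the positive examples into a bit table [Blo70]. Our bound is therefore tight for these tasks. Up to a constant factor, an efficient learner does no better than a table that ignores the class, although an unrestricted learner needs no growth in $k$ at all.

**Earlier work and techniques.** Bounds on running time are known to increase sample complexity [DGR99], communication [HIKNV07] and model size [GJMMW22]. In Theorems 13 and 17 we use an argument of Garg et al. [GJMMW22]: a size lower bound for a random object transfers to a pseudorandom one, because an efficient learner can serve as a distinguisher. Our worst-case reduction builds on Drucker's use of statistical distance to analyze efficient compression [Dru15]. Recovering a witness by list decoding after discarding candidate points appears in the work of Sivakumar [Siv99]. Part 2 relies on Raz's time–space lower bound [Raz19].

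**Limitations and an open question.** The classes of Part 1 are designed for the separation, and in the unconditional version the class itself is hard to recognize. Part 1 requires accuracy on every task, as in [CPP22], whereas the proof of Part 2 also covers average accuracy. Both parts concern one pass over the tasks. The classes of Part 1 become easy with two passes, and we leave open whether such a separation holds for every constant number of passes.

## 2 Technical overview

### 2.1 Joint training vs. continual learning

A first attempt is to use pseudorandom labels, which an efficient learner cannot compress. This fails, because an efficient joint training algorithm would compress them. We instead make it hard to tell *which* examples will matter later.

**A hidden curve.** The instances are the points of a plane $\mathbb F_q^2$. One curve $\Gamma$, the graph of a polynomial of degree less than $m$, is special, and its coefficients are hard to compute. A hypothesis is positive either on fewer than $m$ arbitrary points, or on all of $\Gamma$ with at most one exception.

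Joint training is easy, since $m$ positive points reveal $\Gamma$ by interpolation. An unbounded learner computes $\Gamma$ in advance and keeps a negative example only if it lies on $\Gamma$.

**What the learner must retain.** We present many negative points first, followed by many positive points of $\Gamma$. A learner with small memory cannot list the positive points. To avoid an error on a negative point of $\Gamma$, it must have recorded that point before any positive example arrived.

Call a point *influential* if inserting it among random negative points noticeably changes the distribution of the memory. We show that nearly all points of $\Gamma$ must be influential. On the other hand, a small memory allows only a small fraction of the plane to be influential.

**Extracting the curve.** An oracle for statistical distance identifies the influential points. We discard the other points, draw the negative examples from those that remain, and repeat. Each round halves the candidate set and loses few points of $\Gamma$. After logarithmically many rounds, list decoding recovers $\Gamma$.

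**Obtaining a single class.** The class must contain a plane for every instance of the hard problem. If hypotheses were zero outside their own plane, even an unbounded learner would have to remember a point in every plane. We therefore order the planes, and make each hypothesis positive on earlier planes and negative on later ones. Only two planes then matter at any time.

### 2.2 Sparse vs. dense parities

Under the syndrome decoding assumption, a sparse parity restricted to a random subspace of dimension $d/2$ looks like a random parity. We let each task be the span of $\Theta(d)$ random vectors from that subspace. By Raz's theorem, a learner with $o(d^2)$ memory cannot notice that the labels of different tasks are related. Unrelated tasks cost $\Omega(d)$ bits each.

## 3 Preliminaries

Logarithms are in base two, and $[a]=\{1,\dots,a\}$. We write $\mathsf{SD}$ for statistical distance and $\mathsf{negl}$ for a function that vanishes faster than every inverse polynomial. Cryptographic assumptions are against polynomial-size circuits.

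### 3.1 Definitions related to continual learning

**Definition 2 (Classes and joint training).** A class $\mathcal H=\{\mathcal H_\lambda\}$ consists of Boolean functions that can be evaluated in polynomial time from their descriptions. A labeled sample is *realizable* if it is consistent with some $h\in\mathcal H_\lambda$.

- The class has *efficient joint training* if a polynomial-time algorithm maps every realizable sample to a consistent $h\in\mathcal H_\lambda$.
- The class is *explicit* if one can decide in polynomial time whether a string describes a member of $\mathcal H_\lambda$, and whether a sample is realizable.

A *task* is a distribution over labeled examples. A sequence of tasks is realizable if a single $h\in\mathcal H_\lambda$ has zero error on all of them. We identify a labeled example with the task concentrated on it.

**Definition 3 (Continual learners).** A learner with memory $s=s(\lambda,k)$ is a pair of algorithms $(\mathsf{Update},\mathsf{Predict})$. Both receive $1^\lambda$, $1^k$ and a common random tape $\rho$, and are otherwise deterministic. On tasks $D_1,\dots,D_k$, the learner starts from $M_0=0^s$ and computes
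$$M_j=\mathsf{Update}(j,M_{j-1},S_j)\in\{0,1\}^s,$$
where $S_j$ consists of $N$ independent samples from $D_j$. Its final predictor is $f=\mathsf{Predict}(M_k,\cdot)$, which need not belong to the class.

- The learner is *efficient* if $N$, $|\rho|$ and both running times are polynomial in $\lambda$ and $k$.
- It has *advantage* $\gamma$ if, for every realizable sequence and every $j$, the expected error of $f$ on $D_j$ is at most $1/2-\gamma$.

By clocking the algorithms and truncating the states, we may assume that the time and memory bounds hold on all inputs. The tape $\rho$ and the workspace used within a task are free, which only strengthens the lower bounds.

Our upper bounds give learners that are consistent with all their samples. The following union bound converts consistency into accuracy.

**Lemma 4 ([BEHW87]).** Let $\mathcal F$ be a finite set of predictors, and let $N\ge\ln(k|\mathcal F|/\delta)/\varepsilon$. With probability at least $1-\delta$, every $f\in\mathcal F$ that is consistent with $S_1,\dots,S_k$ has error at most $\varepsilon$ on every task.

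### 3.2 Information theory and coding

We use Pinsker's inequality in the weak form $\mathsf{SD}(\mu,\nu)^2\le\mathsf{KL}(\mu\|\nu)$, together with the following standard fact.

**Lemma 5.** If $X_1,\dots,X_a,\rho$ are independent and $M$ takes values in $\{0,1\}^s$, then $\sum_j I(X_j;\rho,M)\le s$.

Indeed, the sum equals $\sum_j I(X_j;M\mid\rho)$, which is at most $I(X_1,\dots,X_a;M\mid\rho)\le H(M)$.

**Lemma 6 (List decoding [GS99]).** Given a nonempty $B\subseteq\mathbb F_q^2$ and $m\le q$, one can list in deterministic time $\mathrm{poly}(q)$ all polynomials of degree less than $m$ whose graphs contain at least $\sqrt{2m|B|}$ points of $B$.

### 3.3 Complexity and cryptography

The class $\mathsf{UP}$ consists of the languages that have an $\mathsf{NP}$ verifier accepting at most one witness per input. In the promise problem $\mathrm{SD}^{\alpha}_{\alpha'}$, we are given two sampling circuits and must decide whether their output distributions have distance at least $\alpha$ or at most $\alpha'$.

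**Lemma 7 ([SV03, MX10]).** For constants $0<\alpha'<\alpha^2<1$, the problem $\mathrm{SD}^{\alpha}_{\alpha'}$ has a statistical zero-knowledge proof. Suppose a language is decided in polynomial time with an oracle for this problem, however the oracle answers outside the promise. Then the language lies in $\mathsf{AM}\cap\mathsf{coAM}$.

If one-way permutations exist, then there is an injective pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{3n}$ [GL89].

A *streaming program* with memory $S$ reads its input items once, in order, and keeps $S$ bits between items. Its transition and output functions are arbitrary. Appendix A derives the following known consequence of Raz's theorem.

**Lemma 8 ([Raz19]).** Let $y,v_1,v_2,\dots$ be independent and uniform in $\mathbb F_2^n$. A streaming program with memory at most $n^2/25$ that reads $\mathrm{poly}(n)$ items has advantage $2^{-\Omega(n)}$ in distinguishing the pairs $(v_i,\langle v_i,y\rangle)$ from pairs with independent uniform labels.

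## 4 Efficient continual learning could need linear memory

This section proves Part 1 of Theorem 1.

**Construction 9 (Hidden curves).** A *tag* is a pair $\tau=(x,t)\in\{0,1\}^\lambda\times[\lambda]$. Tags are ordered lexicographically. The construction takes as a parameter a partial function $W$ from tags to $\{0,1\}^\lambda$.

- **Curves.** For a tag $\tau=(x,t)$, let $q=2^t$ and $m=\lceil\lambda/t\rceil$. Given $w\in\{0,1\}^\lambda$, pad it with zeros and cut it into $m$ elements of $\mathbb F_q$. These are the coefficients of a polynomial $P_w$, starting with the constant term. Let $\Gamma_\tau\subseteq\mathbb F_q^2$ be the graph of $P_{W(\tau)}$, or the empty set if $W(\tau)$ is undefined.
- **Instances.** An instance is a pair $(\tau,p)$ with $p\in\mathbb F_q^2$.
- **Hypotheses.** A set $A\subseteq\mathbb F_q^2$ is *admissible* for $\tau$ if $|A|<m$, or if $W(\tau)$ is defined and $A=\Gamma_\tau\setminus E$ with $|E|\le1$. The class $\mathcal H^W_\lambda$ contains, for every $\tau$ and admissible $A$, the function
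$$h_{\tau,A}(\tau',p)=\begin{cases}1&\text{if }\tau'<\tau,\\ \mathbb 1[p\in A]&\text{if }\tau'=\tau,\\ 0&\text{if }\tau'>\tau.\end{cases}$$

A hypothesis is described by $\tau$ together with either the list $A$ or the pair $(W(\tau),E)$. Since $mt\le2\lambda$, instances and descriptions have $O(\lambda)$ bits. Evaluation takes polynomial time.

We first state the upper bounds, which hold for every $W$.

**Theorem 10.** The class $\mathcal H^W$ has efficient joint training, and it is explicit if the relation $w=W(\tau)$ is decidable in polynomial time. It has a deterministic continual learner with $O(\lambda)$ bits of memory whose output, on realizable tasks, lies in $\mathcal H_\lambda^W$ and is consistent with all its samples. This learner is efficient given an oracle for $W$.

By Lemma 4, this learner reaches error $\varepsilon$ on all tasks, with probability $1-\delta$, from $O((\lambda+\log(k/\delta))/\varepsilon)$ samples per task.

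For the lower bounds, fix the number of tasks to be $k=2a$, where $a=a(\lambda)\ge1$ is any polynomial with integer coefficients. The next theorem shows that a learner with small memory cannot avoid the work of computing $W$.

**Theorem 11.** Fix an efficient learner and a rational $\gamma\in(0,1/2]$. There are a function $t(\lambda)=O(\log\lambda)$ and a deterministic polynomial-time algorithm, with an oracle as in Lemma 7, such that the following holds for all large $\lambda$. If the learner has advantage $\gamma$ on $\mathcal H^W_\lambda$ with memory
$$s\le\gamma^4k/4096,$$
then on every input $x\in\{0,1\}^\lambda$ for which $W(x,t)$ is defined, the algorithm outputs a list containing $W(x,t)$.

**Corollary 12.**

1. There is a computable $W$ such that every efficient learner for $\mathcal H^W$ with constant advantage $\gamma$ has memory $\Omega(\gamma^4k)$ for all large $\lambda$.
2. If $\mathsf{UP}\not\subseteq\mathsf{coAM}$, there is a $W$ for which $\mathcal H^W$ is explicit and the same bound holds for infinitely many $\lambda$.

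Theorem 11 and Corollary 12 remain true if $\mathsf{Predict}$ has unlimited running time. The last theorem of this section gives hardness on average.

**Theorem 13.** Assume that one-way permutations exist. There are partial functions $W_r$, indexed by $r\in\{0,1\}^\lambda$, and a polynomial-time sampler that maps $r$ to a sequence of $k$ labeled examples and an index $j\in[k]$. They have the following properties, where all algorithms receive $r$ for free.

1. For all but a negligible fraction of $r$, the class $\mathcal H^{W_r}$ is explicit and the sampled sequence is realizable.
2. For uniform $r$, every efficient learner with memory $s\ge1$ labels the $j$th example correctly, after the whole sequence, with probability at most
$$\tfrac12+5\sqrt{s/k}+\mathsf{negl}(\lambda).$$

### 4.1 Proof of Theorem 10

**Joint training.** Given a sample, let $\tau$ be the smallest tag of a negative example, or the largest possible tag if there is no negative example. Let $T$ be the set of points that appear as positive examples with tag $\tau$.

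1. If $|T|<m$, output $h_{\tau,T}$.
2. Otherwise, interpolate a polynomial $P_w$ through $m$ points of $T$. Let $E$ be the set of points on its graph that appear as negative examples with tag $\tau$. Output the hypothesis described by $\tau$ and $(w,E)$.

Suppose that the sample is consistent with $h_{\tau^*,A^*}$. Negative examples have tags at least $\tau^*$, so $\tau\ge\tau^*$. Hence all examples with tag above $\tau$ are negative. All examples with tag below $\tau$ are positive, by the choice of $\tau$. It remains to consider tag $\tau$ itself.

In the first case the output is admissible and consistent. In the second case there is a positive example with tag $\tau$, so $\tau=\tau^*$. Since $A^*\supseteq T$ has at least $m$ points, it has the form $\Gamma_\tau\setminus E^*$. Interpolation therefore returns $w=W(\tau)$. Moreover, $E\subseteq E^*$ and $E\cap T=\emptyset$, so the output is again admissible and consistent.

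If the relation $w=W(\tau)$ is decidable in polynomial time, then descriptions can be checked in polynomial time. To test a sample for realizability, run the algorithm and check that it returns a valid, consistent description.

**The continual learner.** The learner stores two records.

- The largest tag $\tau^+$ of a positive example so far, with the first $m$ distinct positive points of that tag (or all of them, if there are fewer).
- The smallest tag $\tau^-$ of a negative example so far, with the first negative point of that tag that lies on $\Gamma_{\tau^-}$, if there is one. Initially $\tau^-$ is the largest possible tag.

When a tag changes, the old points of its record are discarded. The records take $O(\lambda)$ bits. The only step that needs $W$ is the test for membership in $\Gamma_{\tau^-}$.

Each of the two tags moves in only one direction, so no point belonging to the final tag of a record is lost in such a change. Also $\tau^+\le\tau^*\le\tau^-$, so positive examples with tag $\tau^-$ exist exactly when $\tau^+=\tau^-$. The records thus contain all of $T$ in the first case above. In the second case they contain $m$ points of $T$ and all of $E$. The learner can therefore return the output of joint training on all its samples. ∎

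### 4.2 Two lemmas on influence

Fix a learner with memory $s$, a tag $\tau$, and a nonempty set $B\subseteq\mathbb F_q^2$. All instances in this subsection have tag $\tau$, which we omit from the notation.

The *first phase* consists of the tasks $(u_1,0),\dots,(u_a,0)$, where the *decoys* $u_j$ are independent and uniform in $B$. To *plant* a point $p$ is to replace $u_J$ by $p$, for a uniform $J\in[a]$. Let $\mu$ be the distribution of $(\rho,M_a)$ without planting, and let $\mu_p$ be its distribution when $p$ is planted. Define
$$\mathrm{Inf}_B(p)=\mathsf{SD}(\mu_p,\mu).$$

The first lemma is a form of the distributional stability used in [Dru15].

**Lemma 14.** $\ \mathbb E_{p\leftarrow B}\big[\mathrm{Inf}_B(p)^2\big]\le s/a$.

*Proof.* Let $\mu_{p,j}$ be the distribution of $(\rho,M_a)$ conditioned on $u_j=p$. Then $\mu_p$ is the average of the $\mu_{p,j}$ over $j$. Convexity and Pinsker's inequality give
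$$\mathrm{Inf}_B(p)^2\le\frac1a\sum_j\mathsf{KL}(\mu_{p,j}\|\mu).$$
The average of the right side over $p\in B$ is $\frac1a\sum_jI(u_j;\rho,M_a)$. This is at most $s/a$ by Lemma 5. ∎

Now fix distinct points $p_1,\dots,p_a$ and a filler point $p_0$. The *recall game* is played as follows.

1. Draw $b\in\{0,1\}^a$ and $i^*\in[a]$ uniformly.
2. Run the first phase, planting $p_{i^*}$ if and only if $b_{i^*}=0$.
3. For $i=1,\dots,a$, present the task $(p_i,1)$ if $b_i=1$, and the task $(p_0,0)$ otherwise.
4. The learner wins if its final predictor satisfies $f(p_{i^*})=b_{i^*}$.

The example $(p_{i^*},b_{i^*})$ is always one of the $k$ tasks.

**Lemma 15.** Every learner with memory $s$ satisfies
$$\Pr[\text{win}]\le\frac12+\sqrt{\frac sa}+\frac1a\sum_{i=1}^a\mathrm{Inf}_B(p_i).\tag{1}$$
Suppose also that $p_1,\dots,p_a\in\Gamma_\tau$ and $p_0\notin\Gamma_\tau$. Then the sequence is realizable whenever no decoy lies on $\Gamma_\tau$, and a learner with advantage $\gamma$ satisfies
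$$\Pr[\text{win}]\ge\frac12+\gamma-\frac{aq}{|B|}.\tag{2}$$

*Proof.* For fixed $b$ and $i^*$, the outcome is a function of $(\rho,M_a)$. Omitting the planting therefore changes the winning probability by at most the last term of (1).

Consider the game without planting. In it, $i^*$ is independent of $(b,\rho,M_k)$, and $f(p_i)$ is a function of $(\rho,M_k)$. Apply Pinsker's inequality to the joint distribution of $b_i$ and $(\rho,M_k)$ and the product of its two marginals. This gives
$$\Pr[f(p_i)=b_i]\le\tfrac12+\sqrt{I(b_i;\rho,M_k)}.$$
Averaging over $i$ and using Jensen's inequality and Lemma 5 proves (1).

If no decoy lies on $\Gamma_\tau$, then the sequence is realized by $h_{\tau,\Gamma_\tau\setminus E}$, where $E=\{p_{i^*}\}$ if $b_{i^*}=0$ and $E=\emptyset$ otherwise. The sequence and $i^*$ are independent of $\rho$. So, conditioned on this event, the learner wins with probability at least $1/2+\gamma$. Since $|\Gamma_\tau|=q$, the event fails with probability at most $aq/|B|$. This proves (2). ∎

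### 4.3 Proof of Theorem 11

Let $\eta=\gamma/4$, so that the memory bound reads $s\le\eta^4a/8$. Let $q=2^t$ be the least power of two with
$$q\ge8\lambda a/\eta.$$
Then $q$ is polynomial in $\lambda$, and $t\le\lambda$ for large $\lambda$. On input $x$, the algorithm sets $\tau=(x,t)$ and proceeds as follows.

1. Set $B=\mathbb F_q^2$.
2. While $|B|\ge aq/\eta$, and for at most $t$ rounds, replace $B$ by a set $B'$ satisfying
$$\{p\in B:\mathrm{Inf}_B(p)\ge\eta\}\ \subseteq\ B'\ \subseteq\ \{p\in B:\mathrm{Inf}_B(p)>\eta^2/2\}.\tag{3}$$
3. If $B$ is nonempty, apply Lemma 6 and output every $w$ for which $P_w$ is listed.

**Implementing a round.** The first phase uses only $\tau$, $B$ and $\mathsf{Update}$, so it can be simulated without knowing $W(\tau)$. For each $p\in B$, we build polynomial-size circuits that sample $\mu_p$ and $\mu$ to within distance $\eta^2/100$. The error comes only from sampling uniform elements with coins. We query $\mathrm{SD}^{\alpha}_{\alpha'}$ on these circuits with $\alpha=0.9\eta$ and $\alpha'=0.6\eta^2<\alpha^2$, and keep $p$ if the answer is "far". Any answers that respect the promise yield (3).

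Assume now that the learner has the stated advantage and memory, and that $W(\tau)$ is defined.

**Each round halves $B$.** By (3), Lemma 14 and Markov's inequality,
$$\frac{|B'|}{|B|}\le\frac{s/a}{\eta^4/4}\le\frac12.$$
After $t$ rounds we would have $|B|\le q<aq/\eta$. Hence the loop ends with
$$|B|<aq/\eta\le q^2/(8\lambda).$$

**Each round loses fewer than $a$ points of $\Gamma_\tau$.** Suppose otherwise. By (3), there are distinct $p_1,\dots,p_a\in\Gamma_\tau$ with $\mathrm{Inf}_B(p_i)<\eta$. Play the recall game with these points and any $p_0\notin\Gamma_\tau$.

Since $\sqrt{s/a}\le\eta$, inequality (1) bounds the winning probability by $1/2+2\eta$. Since $|B|\ge aq/\eta$, inequality (2) shows that it is at least $1/2+3\eta$. This is a contradiction.

**Decoding succeeds.** The final set $B$ contains at least $q-at\ge q/2$ points of $\Gamma_\tau$. Since $m\le\lambda$, we have $\sqrt{2m|B|}<q/2$. Lemma 6 therefore lists $P_{W(\tau)}$. ∎

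### 4.4 Proof of Corollary 12

We may assume that $\gamma$ is rational, by decreasing it by a factor of at most two.

**Item 1.** Given $x\in\{0,1\}^\lambda$, run each of the first $\lambda$ Turing machines on $x$ for $2^{2^\lambda}$ steps. From each machine, collect the first $\lfloor2^{\lambda/2}\rfloor$ strings that it prints, or all of them if there are fewer. For every $t$, let $W(x,t)$ be the first $\lambda$-bit string that was not collected. Such a string exists for large $\lambda$, and $W$ is computable.

Fix an efficient learner and take the algorithm of Theorem 11. Answering its oracle queries by exhaustive enumeration gives a Turing machine that runs in time $2^{\mathrm{poly}(\lambda)}$ and prints polynomially many strings. For all large $\lambda$, its list omits $W(x,t)$ by construction. Hence advantage $\gamma$ forces $s>\gamma^4k/4096$.

**Item 2.** Take a language in $\mathsf{UP}\setminus\mathsf{coAM}$. By padding, we may assume that witnesses have the same length as inputs. Let $W(x,t)$ be the unique witness of $x$ when there is one. The class is explicit by Theorem 10.

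Suppose that an efficient learner had advantage $\gamma$ and memory at most $\gamma^4k/4096$ for all large $\lambda$. We could then decide the language by running the algorithm of Theorem 11 and checking whether its list contains a witness. By Lemma 7 the language would lie in $\mathsf{coAM}$, a contradiction. ∎

### 4.5 Proof of Theorem 13

We use Naor's commitment scheme [Nao91] and its equivocal mode [DIO98]. Let $G$ be the injective generator from Section 3.3.

**The class.** For a tag $(x,t)$, let $n=t\lfloor\lambda/(3t^2)\rfloor$. If $n<\sqrt\lambda$, leave $W_r(x,t)$ undefined. Otherwise, cut the first $3nt$ bits of $r$ and of $x$ into blocks $r_1,\dots,r_t$ and $x_1,\dots,x_t$ of length $3n$. An *opening* of $(x,t)$ is a string
$$w=(\beta,\sigma_1,\dots,\sigma_t,0,\dots,0)\in\{0,1\}^\lambda,\qquad\beta\in\{0,1\}^t,\quad\sigma_i\in\{0,1\}^n,$$
such that
$$x_i=G(\sigma_i)\oplus\beta_ir_i\quad\text{for all }i\in[t].\tag{4}$$
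Let $W_r(x,t)$ be the opening if there is exactly one.

Call $r$ *good* if no block $r_i$, for any of these values of $t$, has the form $G(\sigma)\oplus G(\sigma')$. A uniform block has this form with probability at most $2^{-n}$. Hence $r$ is good except with probability $\lambda^22^{-\sqrt\lambda}$.

For good $r$, equation (4) determines $\beta$, and injectivity then determines each $\sigma_i$. So $w=W_r(x,t)$ holds exactly when $w$ is an opening, and the class is explicit by Theorem 10.

**The sampler.** Let $q=2^t$ be the least power of two with $q\ge2a^2$. Then $t=O(\log\lambda)$, so $n\ge\sqrt\lambda$ for large $\lambda$. Draw $\beta,\sigma_1,\dots,\sigma_t$ uniformly. These define $w$, and they define $x$ by (4), padded with zeros. Draw uniformly random distinct $z_1,\dots,z_a\in\mathbb F_q$, and set
$$p_i=(z_i,P_w(z_i)),\qquad p_0=(0,P_w(0)+1).$$

The sampler outputs the tasks of the recall game with $\tau=(x,t)$ and $B=\mathbb F_q^2$, except that the decoys are conditioned to avoid the graph of $P_w$. It also outputs the position $j$ of the example $(p_{i^*},b_{i^*})$. For good $r$, the sequence is realizable by Lemma 15. This proves item 1.

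For item 2, we remove the conditioning on the decoys. This changes the winning probability by at most $a/q\le\sqrt{s/a}$.

**Switching the public string.** A uniform $r$ can be generated by setting $r_i=G(\sigma_i)\oplus y_i$ for uniform $y_i$, and choosing its remaining bits uniformly. Replace each $y_i$ by $G(\sigma_i')$ for a fresh seed $\sigma_i'$. The whole game runs in polynomial time given the $y_i$, so the winning probability changes negligibly.

The new experiment has the following equivalent description. Draw independent seeds $\sigma_i^0,\sigma_i^1$, and set
$$r_i=G(\sigma_i^0)\oplus G(\sigma_i^1),\qquad x_i=G(\sigma_i^0).$$
Then draw $\beta$ independently, and set $\sigma_i=\sigma_i^{\beta_i}$.

Let $\omega$ consist of these $2t$ seeds and the remaining bits of $r$. It determines $r$ and $\tau$, and therefore determines the function $\mathrm{Inf}_B$. Let $\nu_\omega$ be the distribution of $p_{i^*}$ given $\omega$. This is the distribution of $(z,P_w(z))$ for independent uniform $z$ and $\beta$.

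**The tested point is well spread.** We claim that
$$\mathbb E_\omega\sum_p\nu_\omega(p)^2\le2/q^2.\tag{5}$$
The left side is the probability that two independent draws $(z,\beta)$ and $(z',\beta')$, with a common $\omega$, give the same point. Write $w,w'$ for the two openings. A collision requires $z=z'$, which has probability $1/q$. The event $\beta=\beta'$ also has probability $1/q$.

Now fix $z=z'$ and $\beta\ne\beta'$. If $z=0$, the two polynomials take the values $\beta$ and $\beta'$, which differ. If $z\ne0$, choose $i$ with $\beta_i\ne\beta_i'$. Since $t$ divides $n$, the string $\sigma_i^0\oplus\sigma_i^1$ fills $n/t\ge1$ whole coefficients of $P_w-P_{w'}$. These coefficients are uniform and independent of the others, so $P_w(z)=P_{w'}(z)$ with probability $1/q$. This proves (5).

**Conclusion.** By Cauchy–Schwarz, (5) and Lemma 14,
$$\mathbb E\big[\mathrm{Inf}_B(p_{i^*})\big]\le\Big(\mathbb E_\omega\sum_p\nu_\omega(p)^2\Big)^{1/2}\Big(\mathbb E_\omega\sum_p\mathrm{Inf}_B(p)^2\Big)^{1/2}\le\sqrt{2s/a}.$$
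Inequality (1) does not require realizability, so it applies for every $\omega$ and every choice of the points. Adding the costs of the two changes above, the original winning probability is at most
$$\tfrac12+(2+\sqrt2)\sqrt{s/a}+\mathsf{negl}(\lambda)\le\tfrac12+5\sqrt{s/k}+\mathsf{negl}(\lambda).\qquad∎$$

## 5 Sparsity could fail to save memory for efficient learners

This section proves Part 2 of Theorem 1. The size parameter is now the dimension $d=2n$. The class of $\kappa$-sparse parities consists of the functions $x\mapsto\langle e,x\rangle$ on $\mathbb F_2^d$, where $e$ has Hamming weight at most $\kappa=\kappa(d)$.

**Assumption 16 (Decisional syndrome decoding).** Let $A\in\mathbb F_2^{n\times d}$ and $y\in\mathbb F_2^n$ be uniform, and let $e\in\mathbb F_2^d$ be uniform of weight $\kappa$. Then $(A,Ae)$ and $(A,y)$ are computationally indistinguishable.

This is the dual form of learning parity with noise; see [FS96, Ale03]. It is commonly conjectured to hold for $\kappa=\lceil d^\epsilon\rceil$, for every constant $0<\epsilon<1$.

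**Theorem 17.** The following hold for $\kappa$-sparse parities.

1. A learner with $O(d(\kappa\log d+\log(1/\delta)))$ bits outputs, with probability at least $1-\delta$, a $\kappa$-sparse parity that is consistent with all its samples.
2. An efficient learner with $d(d+1)$ bits outputs a parity that is consistent with all its samples.
3. Under Assumption 16, for every constant $\gamma>0$ and every polynomially bounded $k=k(d)$, an efficient learner with advantage $\gamma$ has memory $\Omega(d\cdot\min\{\gamma k,d\})$ for all large $d$.

### 5.1 Proof of Theorem 17

**Upper bounds.** For item 1, keep $K=\lceil\kappa\log(d+1)+\log(1/\delta)\rceil$ registers in $\mathbb F_2^{d+1}$, initially zero. Add each labeled example to each register independently with probability $1/2$. At the end, read the registers as linear equations, and search for a solution of weight at most $\kappa$.

The target is a solution. A vector that contradicts some example is a solution with probability $2^{-K}$. A union bound over the at most $(d+1)^\kappa$ candidates proves item 1.

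For item 2, maintain a basis of the equations seen so far, and output any solution.

**Lower bound.** Let $\ell=\lfloor n/100\rfloor$ and $\theta=\gamma/2$. Suppose that, for infinitely many $d$, an efficient learner has advantage $\gamma$ and memory
$$s\le\min\{n^2/50,\ \theta k\ell/2\}.$$

Given $(A,y)$, draw independent uniform matrices $V_1,\dots,V_k\in\mathbb F_2^{n\times\ell}$, and let $g_j=V_j^\top y$. Let $D_j$ be the distribution of
$$\big(A^\top V_jc,\ \langle c,g_j\rangle\big)\qquad\text{for uniform }c\in\mathbb F_2^\ell.$$
Run the learner on $D_1,\dots,D_k$, and test its predictor on a fresh example from a uniformly chosen task. We compare three versions of this experiment.

*Experiment 1: $y=Ae$.* Here $\langle c,g_j\rangle=\langle A^\top V_jc,e\rangle$, so the tasks are realizable. The test succeeds with probability at least $1/2+\gamma$.

*Experiment 2: $y$ is uniform.* The experiment takes polynomial time given $(A,y)$. By Assumption 16, the test succeeds with probability at least $1/2+\gamma-o(1)$.

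*Experiment 3: the $g_j$ are independent and uniform.* Fix $A$, the tape $\rho$, the index of the tested task, and all the vectors $c$. What remains is a streaming program that reads the $k\ell$ columns of the matrices $V_j$, each with the corresponding bit of $g_j$. It stores the learner's state, the labeled columns of the current task, and the test example. For large $n$, its memory is at most
$$s+\ell(n+1)+d+1\le n^2/25.$$
In Experiment 2 a column $v$ has label $\langle v,y\rangle$, and in Experiment 3 it has a uniform label. By Lemma 8, the test still succeeds with probability at least $1/2+\gamma-o(1)$.

We now bound the success probability in Experiment 3 directly. Fix $A$, $\rho$ and the matrices $V_j$. The final predictor belongs to a set of at most $2^s$ functions, and this set does not depend on the $g_j$. For a function $f$ in the set, let
$$C_j(f)=\mathbb E_c\Big[(-1)^{f(A^\top V_jc)+\langle c,g_j\rangle}\Big].$$
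The accuracy of $f$ on $D_j$ is $(1+C_j(f))/2$.

The quantity $C_j(f)$ is the Fourier coefficient at $g_j$ of a fixed $\pm1$-valued function on $\mathbb F_2^\ell$. By Parseval's identity, $C_j(f)\ge\theta$ has probability at most $\theta^{-2}2^{-\ell}$. These events are independent over $j$. Hence the probability that some $f$ in the set satisfies $C_j(f)\ge\theta$ for at least $\theta k$ indices is at most
$$2^s\cdot2^k\cdot\big(\theta^{-2}2^{-\ell}\big)^{\theta k}\le2^{-k(\theta\ell/2-O(1))}=o(1).$$

Outside this event, the average of $C_j(f)$ over $j$ is at most $2\theta$ for every $f$ in the set. The test therefore succeeds with probability at most $1/2+\theta+o(1)$. Since $\theta=\gamma/2$, this is a contradiction. ∎

## A Deferred proof

### A.1 Proof of Lemma 8

Raz's theorem [Raz19] provides a constant $\alpha>0$ with the following property. Any streaming program with memory at most $n^2/25$ that reads at most $2^{\alpha n}$ pairs $(v_i,\langle v_i,y\rangle)$ outputs $y$ with probability $O(2^{-\alpha n})$.

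Let $Z_i$ be the state of the distinguishing program after $i$ correctly labeled pairs. Output functions are arbitrary, so the best guess of $y$ from $Z_i$ is correct with probability $\pi_i=O(2^{-\alpha n})$. The inner product is a universal hash function. The leftover hash lemma with side information [DORS08] therefore gives, for a uniform bit $U$,
$$\mathsf{SD}\big((Z_i,v_{i+1},\langle v_{i+1},y\rangle),\ (Z_i,v_{i+1},U)\big)\le\sqrt{\pi_i}.$$

Consider the hybrid stream whose first $i$ labels are correct and whose remaining labels are uniform. The outputs of the program on hybrids $i+1$ and $i$ arise by applying the same randomized function to the two triples above. They are therefore at distance $O(2^{-\alpha n/2})$. Summing over the polynomially many hybrids proves the lemma. ∎
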